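# Off-Belief Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-belief learning (OBL) builds a hierarchy of cooperative policies, each computed from the beliefs induced by the one below. A softmax temperature $T>0$ makes every level unique and costs at most $O(T)$ in return per level. We ask whether these costs can add up. We show that they can consume the entire return: in a two-agent game of three steps, level 1 is nearly optimal and every sufficiently high level is nearly the worst possible policy. A single game of size $O(N)$ does this at every temperature between $2^{-N}$ and a constant. In two-step games of size $n$, the worst-case total loss is of order $\min\{1,2^{\Theta(n)}T\}$, up to a factor $\log(1/T)$. With three steps and three agents, games of bounded size lose a constant at arbitrarily small temperatures. Backing up the entropy of future actions removes the effect.

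## 1. Introduction

Zero-shot coordination requires independent runs of a learning algorithm to produce compatible policies. Hu et al. (2021) obtain this with OBL. Level $k+1$ interprets past actions as if level $k$ had chosen them, assumes that level $k+1$ will choose future actions, and applies a softmax to the resulting values. Starting from the uniform policy, level 1 is a *grounded* policy and higher levels introduce conventions.

Hu et al. show that one application of OBL improves the return, up to an error proportional to the temperature. They conclude that the return should rise along the hierarchy. However, the error is allowed again at every level. This leads to our question: **how much worse than a lower level can a higher level be?**

One might expect to pay for the softmax only once. The agents share a reward, all computations are exact, and no adversary chooses the errors. We show that this expectation is wrong. An agent's values account for the reward that later agents lose by randomizing, but not for the entropy that they gain. This mismatch can sustain a small oscillation forever. Other parts of the game can then use the oscillation as a ratchet that lowers the return.

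For returns in $[-1,1]$ and games of size $n$, we obtain the following picture.

| Horizon | Worst-case total loss |
|---|---|
| 1 | $0$, since all levels $k\ge1$ coincide |
| 2 | of order $\min\{1,2^{\Theta(n)}T\}$, up to a factor $\log(1/T)$ |
| 3 | $\Theta(1)$ with $n=O(1)$, and $2-\epsilon$ with $n=O_\epsilon(\log(1/T))$ |

All our examples start from the uniform policy and have public actions.

## 2. Related Work

The closest result for a reasoning hierarchy is by Zaslavsky et al. (2020). They show that expected utility can decrease with depth in the Rational Speech Acts model. That recursion increases utility plus an entropy term, so its total loss is bounded by the range of the entropy. Soft policy iteration (Haarnoja et al., 2018) has the same structure, and our Proposition 1 is this standard argument applied to OBL. Our theorems show that the original OBL operator has no monotone objective that is comparably close to the return.

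Greedy backward sweeps in Dec-POMDPs are monotone; see Sinha et al. (2026) for a recent treatment. Softmax backups can have several fixed points in discounted MDPs (Asadi and Littman, 2017). Our effect has a different source, since in a fully observed finite-horizon game the OBL hierarchy is constant from level 1.

Balcan et al. (2009, 2011) show that small perturbations can snowball under best-response dynamics in potential games. Their perturbations are chosen by an adversary as the dynamics run. Here the game is fixed and the learning rule must generate the perturbations itself. Candogan et al. (2013) analyze near-potential games, with errors that scale with the number of strategy profiles. The counting step in Theorem 1 is in that spirit. We know of no earlier bound on the total loss of OBL other than the sum of the per-level bounds.

Our constructions borrow three devices. We encode threshold networks in a quadratic objective, as in Hopfield (1982). Our frequency divider is a twisted-ring counter built from the C-elements of Muller and Bartky (1959). Theorem 4 applies a standard shooting argument to the form $xy+yz+zx$, which underlies Powell's (1973) example of cycling coordinate descent.

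## 3. Background

**Dec-POMDPs.** A *game* is a finite turn-based Dec-POMDP with at most $H$ steps, public actions, and total reward in $[-1,1]$ on every trajectory. A *decision point* $I$ is a reachable action-observation history of the agent about to act. The *size* $n$ is the number of pairs $(I,a)$ with $a$ legal at $I$. We write $A$ for the largest number of legal actions and $J(\pi)$ for the expected return.

**The OBL hierarchy.** Let $\pi_0$ be uniform over legal actions. Let $Q_k(a\mid I)$ be the expected total reward given $I$ and $a$, when earlier actions follow $\pi_k$ and later actions follow $\pi_{k+1}$. Then

$$\pi_{k+1}(a\mid I)\propto\exp\big(Q_k(a\mid I)/T\big).$$

This defines $\pi_{k+1}$ by backward induction. Including past rewards in $Q_k$ does not change the softmax. Every level has full support, so all beliefs are defined.

**Total loss.** We study

$$D(G,T)=\sup_{1\le j\le k}\big(J(\pi_j)-J(\pi_k)\big).$$

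One level loses at most $HT\ln A$ (Lemma 1). Hu et al. state the per-step constant as $T/e$. That constant needs correcting, since action values $(0,-T,-T)$ give a softmax loss of $2T/(e+2)>T/e$.

## 4. Loss Along the Hierarchy

All proofs are in Appendix A.

### 4.1 Two-Step Games

With two steps, a sufficiently low temperature protects all levels at once.

**Theorem 1.** *Every game with $H=2$ and size $n$ satisfies, for $T\le1$,*

$$D(G,T)\le 2^nT\big(\ln(1/T)+3n\big).$$

The exponential factor is necessary, even when Alice sends one bit and Bob answers with one bit.

**Theorem 2.** *There are constants $\delta,C,T_0>0$ such that, for every $N\ge1$, some two-agent game with $H=A=2$ and size at most $CN$ satisfies*

$$\limsup_{k\to\infty}J(\pi_k)-\liminf_{k\to\infty}J(\pi_k)\ge\delta\qquad\text{for every }T\in[2^{-N},T_0].$$

**Corollary 1.** *For large $n$ and $T\le T_0$, the worst-case total loss over two-step games of size at most $n$ lies between $\delta\min\{1,2^{\lfloor n/C\rfloor}T\}$ and $2^nT(\ln(1/T)+3n)$.*

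*Proof.* Take $N=\lfloor n/C\rfloor$. If $T<2^{-N}$, multiply the rewards in Theorem 2 by $2^NT$. The resulting hierarchy is that of the original game at temperature $2^{-N}$. ∎

The temperature below which all these games lose less than $\delta$ is therefore $2^{-\Theta(n)}$.

### 4.2 Three-Step Games

With a third step, the loss can be total and permanent.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $T_\epsilon>0$ with the following property. For every $N\ge1$, some two-agent game with $H=A=3$ and size $O(N+1/\epsilon)$ satisfies, for every $T\in[2^{-N},T_\epsilon]$,*

$$J(\pi_1)\ge1-\epsilon\qquad\text{and}\qquad J(\pi_k)\le-1+\epsilon\quad\text{for all }k\ge2^{O(N)}/\epsilon.$$

Moreover, Theorem 1 has no analogue at this horizon, whatever function of $n$ replaces $2^n$.

**Theorem 4.** *There are constants $\delta,C,T_0>0$ such that, for every $T\le T_0$, some three-agent game with $H=3$, $A=2$ and size at most $C$ has $J(\pi_k)\le J(\pi_1)-\delta$ at a level $k=O(1/T)$.*

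By the per-level bound, this number of levels is optimal up to a constant factor.

### 4.3 Backing Up Entropy

Define *soft OBL* by adding to $Q_k(a\mid I)$ the expected sum of $T\operatorname{Ent}(\pi_{k+1}(\cdot\mid I'))$ over the later decision points $I'$ of all agents. Each level is still unique, and level 1 still uses grounded beliefs.

**Proposition 1.** *The total loss of soft OBL is at most $HT\ln A$ in every game.*

## 5. Collapse in a Toy Environment

We describe the game of Theorem 3 informally. In almost every episode, Alice is in one of $m$ situations, called *cells*. She can go directly to Bob, take a detour, or quit for almost the minimum reward. The direct route pays 1 if Bob cooperates. The detour pays 1 if Bob cooperates twice: once before he learns the cell, and once after.

At level 1, every cell uses the direct route. Later, a tiny bonus draws one cell onto the detour. Bob now attributes that cell's direct route to a rare type of Alice, and stops cooperating there. His first decision on the detour is shared with a periodic *clock*, which outweighs any single cell. When the clock turns, the detour closes and the cell quits. Bob's beliefs then keep both routes closed for that cell, and the next period removes the next cell.

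The main work is to build the clock. A *motor* uses the softmax to oscillate, but it withstands outside incentives only of order $T$. A *gear* of constant size turns a clock into a slower one that withstands twice as much. Thus $O(\log(1/T))$ gears suffice.

## 6. Conclusion and Future Work

Approximate improvement at every OBL level is compatible with losing everything over the hierarchy. In the worst case, preventing this through the temperature alone requires an exponentially small value with two steps. With three steps, no positive value depending only on the size suffices. Backing up entropy prevents it in every game.

Our games are engineered, and a constant loss at bounded horizon and action count takes $\Omega(1/T)$ levels. The results therefore do not conflict with the gains over four levels reported in Hanabi. We leave open whether the logarithm in Theorem 1 is needed, and whether one fixed game can lose a constant along a sequence of temperatures tending to zero.

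## Appendix A. Proofs of Theorems

We begin with four lemmas and a notation for building games.

### A.1 One Level Is a Backward Sweep

**Lemma 1.** *Pass from $\pi_k$ to $\pi_{k+1}$ by replacing the policies at steps $H,H-1,\dots,1$ in turn. Each replacement maximizes $J$ over the policy at that step to within $T\ln A$. Hence $J(\pi_{k+1})\ge J(\pi_k)-HT\ln A$.*

*Proof.* When step $t$ is replaced, earlier steps follow $\pi_k$ and later steps follow $\pi_{k+1}$. As a function of the step-$t$ policy $\sigma$,

$$J=\text{const}+\sum_{I\text{ at step }t}\Pr(I)\sum_a\sigma(a\mid I)\,Q_k(a\mid I).\tag{1}$$

The softmax maximizes the inner sum plus $T\operatorname{Ent}(\sigma(\cdot\mid I))$, and the entropy lies in $[0,\ln A]$. ∎

### A.2 Building Games

**Scenarios.** We specify a game by a list of *scenarios*, each with a mass, a sequence of labels and a reward. Chance picks a hidden scenario with probability proportional to its mass. At step $t$, the mover privately sees the $t$-th label. Alice moves first and Bob second.

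Unless stated otherwise, the following conventions apply.

- An ordinary label has actions $\pm1$ and is used at only one step. The blank label $*$ has only the action $+1$.
- The episode ends after the last label, or earlier with reward 0 if someone plays $-1$.
- In a reward formula, $a$ is the action at the last label.

All actions preceding a label are then $+1$. So each ordinary label is a single decision point, which we call a *node*. We also write $x$ for the expected action at node $x$, and $x^k$ for its value at level $k$. Thus $x^0=0$.

Let $Z$ be the total mass, let $\Phi=ZJ$, and let $P(x)$ be $Z$ times the probability of reaching $x$. By (1), the sweep performs the updates

$$x\leftarrow\tanh\frac{\partial_x\Phi}{T\,P(x)},\tag{2}$$

always using the current values of the other nodes. We call $\partial_x\Phi$ the *field* at $x$.

**Terms.** To add a term $Bx$ to $\Phi$, use a scenario of mass $|B|$ that ends at $x$ and pays $\operatorname{sgn}(B)a$. To add $Wxy$, with $x$ earlier than $y$, use a scenario of mass $2|W|$ that visits $x$, ends at $y$ and pays $\operatorname{sgn}(W)a$. It contributes $W(1+x)y$, so we also add $-Wy$. Unused steps have blank labels, and scenarios are never merged.

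The *weight* $\operatorname{wt}(x)$ is the sum of the absolute coefficients of the desired terms containing $x$. If $x$ occurs only in terms, then $P(x)\le3\operatorname{wt}(x)$.

**Saturation.** For $\sigma=\pm1$, write $x\approx\sigma$, and call $x$ *saturated*, if $|x-\sigma|\le T^2$. For small $T$, (2) gives $x\approx\sigma$ whenever $\sigma\,\partial_x\Phi\ge\sqrt T\,P(x)$. Rounding saturated neighbours to $\pm1$ changes the field from terms by at most $T^2\operatorname{wt}(x)$.

Consequently, a node occurring only in terms saturates whenever its rounded field is at least a fixed fraction of its weight in absolute value. Rounding errors do not accumulate, since each update restores the bound $T^2$. When components are connected, their hypotheses and conclusions are verified together, by induction along the sequence of updates.

### A.3 Motors, Gears and Clocks

**Lemma 2 (motor).** *There are absolute constants $K$ (even), $k_*$, $t_*\in(-1,1)$ and $r,\eta,T_0\in(0,1)$ with the following property. For every $\tau\in(0,1]$ there are $O(1)$ scenarios of at most two steps, with total mass $O(1)$, contribution $O(\tau)$ to $\Phi$, and a distinguished Alice node $x$.*

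*Suppose that $T\le T_0$, that $|\ln(\tau/T)|\le\eta$, and that the rest of the game meets their nodes only in terms at $x$ of total weight at most $\eta\tau$. Then $x^k\ge t_*+r$ if $k\equiv k_*\pmod K$, and $x^k\le t_*-r$ otherwise.*

*Proof.* **An antisymmetric coupling.** Take Alice nodes $x_1=x$ and $x_2$, and Bob nodes $y_1,y_2$. Put $\sigma_1=1$, $\sigma_2=-1$ and $i'=3-i$. For $i=1,2$, use the following scenarios, where $L_i\ge1$.

| Labels | Mass | Reward |
|---|---|---|
| $(x_i,y_i)$ | $1$ | $\tau a$ |
| $(x_{i'},y_i)$ | $1$ | $0$ |
| $(*,y_i)$ | $L_i$ | $\tau\sigma_ia$ |

The second scenario lets $x_{i'}$ change Bob's belief without being affected by his answer. With $\mathbf x=(x_1,x_2)$, (2) gives $y_i\leftarrow\tanh(\tau h_i(\mathbf x)/T)$, where

$$h_i(\mathbf x)=\frac{(1+x_i)/2+\sigma_iL_i}{1+(x_1+x_2)/2+L_i}.$$

Here $h_i(0)$ has sign $\sigma_i$ and absolute value at most 1, and

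$$\partial_ih_i(0)=\frac{1-h_i(0)}{2(1+L_i)},\qquad\partial_{i'}h_i(0)=\frac{-h_i(0)}{2(1+L_i)}.$$

Let $F_i=\frac14\tanh h_i$. Then $\|DF(0)\|_\infty\le\frac14$. The derivative $\partial_{i'}F_i(0)$ has sign $-\sigma_i$, is continuous in $L_i$, and tends to 0 as $L_i\to\infty$. So for a large even $K$ and $\theta=2\pi/K$, we can fix $L_1,L_2$ with

$$\partial_{i'}F_i(0)=-\sigma_i\sin\theta,\qquad\cos\theta>\tfrac12.$$

**A periodic orbit.** Let

$$o_k=\rho\big(\cos(k\theta+\psi)-\cos\psi,\ \sin(k\theta+\psi)-\sin\psi\big).$$

Fix $\psi$ so that each coordinate takes $K$ distinct values. We have $o_0=0$ and

$$o_{k+1,i}=\cos\theta\;o_{k,i}-\sigma_i\sin\theta\;o_{k,i'}+\text{const}_i,$$

with constants independent of $k$. Define $\varphi_i(o_{k,i})=\operatorname{artanh}(o_{k+1,i})-F_i(o_k)$. The cross terms cancel, so as $\rho\to0$,

$$\varphi_i(o_{k,i})=\text{const}'_i+\big(\cos\theta-\partial_iF_i(0)\big)o_{k,i}+O(\rho^2).$$

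The slope exceeds $\frac14$, and distinct values of $o_{k,i}$ differ by $\Omega(\rho)$. Fix $\rho$ small enough that $\varphi_i$ is strictly increasing on these values and $\|DF\|_\infty<\frac12$ on the orbit. Extend $\varphi_i$ to a step function with jumps at the midpoints $t_{il}$ of consecutive values:

$$\varphi_i(t)=d_{i0}+\sum_{l=1}^{K-1}d_{il}\operatorname{sgn}(t-t_{il}),\qquad d_{il}>0\ \text{ for }l\ge1.$$

Let $B_k$ be the sup-norm ball of radius $r$ about $o_k$. Choose $r$ so that $|o_{k,i}-t_{il}|\ge2r$ for all indices and $\|DF\|_\infty\le\frac12$ on each $B_k$. The map $\Gamma_i(\mathbf x)=\tanh(F_i(\mathbf x)+\varphi_i(x_i))$ sends $o_k$ to $o_{k+1}$ and is $\frac12$-Lipschitz on $B_k$. So it sends $B_k$ to within $r/2$ of $o_{k+1}$.

**Realizing the orbit.** Add Bob nodes $q_{il}$ and the terms

$$2\tau\sum_i\Big(d_{i0}x_i+\sum_{l\ge1}d_{il}(x_i-t_{il})q_{il}\Big).$$

Suppose $\mathbf x^k\in B_k$. Since $d_{il}>0$, we get $q_{il}^{k+1}\approx\operatorname{sgn}(x_i^k-t_{il})$. The field at $x_i$ is then

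$$\tau\big(y_i^{k+1}/2+2\varphi_i(x_i^k)+O(\eta+T^2)\big),$$

and $P(x_i)=2+O(\tau)$. Hence $\mathbf x^{k+1}=\Gamma(\mathbf x^k)+O(\eta+T)$. Choose $\eta$ and $T_0$ so that this error is below $r/2$. By induction, $\mathbf x^k\in B_k$ for all $k$. Finally, let $k_*$ maximize $o_{k,1}$, and let $t_*$ be the largest jump point of $\varphi_1$. ∎

A *gear* of length $M\ge2$ and scale $\gamma$ has Bob nodes $u_1,\dots,u_M$ and Alice nodes $v_1,\dots,v_M$. Its input is an outside Alice node $c$, and its output is $v_M$. With $v_0:=-v_M$, its terms are

$$\gamma\sum_{j=1}^Mu_j\big[(j+1)v_{j-1}+(j+3)v_j+4(-1)^{j+1}c-1\big].\tag{3}$$

Call a node an *$L$-clock* if, from level 1 on, it is saturated and takes both signs in every $L$ consecutive levels.

**Lemma 3 (gear).** *Let $c$ be an $L$-clock. Suppose that other terms meet the gear only at $v_M$, have weight $O(\gamma)$, and contribute at most $M\gamma$ in absolute value to its field. For sufficiently small $T$, independently of $\gamma$ and $L$:*

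1. *From level 1 on, $u_j$ and $v_j$ are saturated with a common sign, which is initially negative.*
2. *These pairs flip one at a time in the cyclic order $1,\dots,M$, with at least one flip every $L$ levels. In particular, $v_M$ is an $(ML+1)$-clock.*
3. *The gear contributes at most $9\gamma$ in absolute value to the field at $c$.*

*Proof.* For $j<M$, the field at $v_j$ is $\gamma[(j+3)u_j+(j+2)u_{j+1}]$. At $v_M$ it is $\gamma[(M+3)u_M-2u_1]$ plus the outside contribution. So every $v_j$ copies $u_j$, with rounded margin at least $\gamma$.

At level 1, the field at $u_j$ is $-\gamma$. For later levels, note that any two of $j+1$, $j+3$ and $4$ sum to at least 2 more than the third. Hence, with rounded margin at least $\gamma$,

$$u_j^{k+1}\approx\operatorname{majority}\big(v_{j-1}^k,\ v_j^k,\ (-1)^{j+1}c^k\big).\tag{4}$$

At level 1, exactly one index $j$ has $v_{j-1}$ and $v_j$ of opposite signs, namely $j=1$. By (4), only the pair at that index can flip. It does so as soon as $(-1)^{j+1}c$ agrees with $v_{j-1}$, and the exceptional index then moves to $j+1$ modulo $M$. This proves the first two claims.

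The signs of $u_1,\dots,u_M$ always form at most two constant runs, so their alternating sum has absolute value at most 2. The contribution at $c$ is therefore at most $8\gamma+4M\gamma T^2\le9\gamma$. ∎

**Lemma 4 (clock).** *For every $N$ there is a two-step game with $A=2$, size $O(N)$, total mass $O(1)$, and an Alice node $c$ with the following property. Attach terms at $c$ of total weight at most $W$, which contribute at most 18 in absolute value to its field at every update. Then $c$ is a $2^{O(N)}$-clock for every $T\in[2^{-N},T_0]$, where $T_0>0$ depends only on $W$.*

*Proof.* Taking $T_0$ small, we may assume that $N$ is large, since otherwise the interval is empty. Put $\omega=4^{-N}$, so that $\omega\le T^2$.

**Selecting a motor.** For $1\le j\le\lceil2N/\eta\rceil$, let $\tau_j=e^{-j\eta/2}$. Include a motor for $\tau_j$, with all masses multiplied by $j^{-2}$, and call its distinguished node $x_j$. Also include a one-step scenario with a new Alice node $p_j$, mass $j^{-2}$ and reward $\tau_ja$. This node measures the temperature.

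Add Bob nodes $b_{j1},b_{j2},b_{j3},b_0$, Alice nodes $f_j,c_0$, and the terms

$$\begin{aligned}
&\omega\sum_j\Big[(p_j-\tanh e^{-\eta/2})\,b_{j1}+(\tanh e^{\eta/2}-p_j)\,b_{j2}+(x_j-t_*)\,b_{j3}\Big]\\
&+\omega^2\sum_j(b_{j1}+b_{j2}+b_{j3}-2)f_j+\omega^3\sum_jj^{-2}(1+f_j)\,b_0+\omega^4\big(b_0-\tfrac12\big)c_0.
\end{aligned}$$

Uniformly in $j$, we have $\omega j^2/\tau_j=O(N^2(e/4)^N)$, which tends to 0. So each motor satisfies the weight condition of Lemma 2. Also, for $k\ge1$, $\operatorname{artanh}p_j^k$ is within a factor $e^{\eta/8}$ of $\tau_j/T$.

The feedback from each group of terms to the preceding group has relative size $O(\omega)$. Thus $f_j\approx1$ if all three of its inputs are saturated at 1. If any input is saturated at $-1$, then $f_j\approx-1$ whatever the other two are. At levels $k\ge2$ this gives three facts.

- If $|\ln(\tau_j/T)|>\eta$, then $b_{j1}$ or $b_{j2}$ is saturated at $-1$, so $f_j^k\approx-1$.
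- If $|\ln(\tau_j/T)|\le\eta$ and $k-1\not\equiv k_*$, then $b_{j3}^k\approx-1$ by Lemma 2, so $f_j^k\approx-1$.
- If $|\ln(\tau_j/T)|\le\eta/4$ and $k-1\equiv k_*$, then $f_j^k\approx1$.

Some $j=O(\ln(1/T))$ satisfies $|\ln(\tau_j/T)|\le\eta/4$. So when $k-1\equiv k_*$, the next field at $b_0$ is $\Omega(\omega^3/\ln^2(1/T))$. Its weight is $O(\omega^3)$, and hence $b_0^{k+1}\approx1$. Otherwise that field is $O(\omega^3T^2)$. The linear terms give $P(b_0)\ge\omega^3$, so $b_0^{k+1}=O(T)$.

For the initial levels, $f_j^0=0$ gives $b_0^1\approx1$. Also $p_j^0=0$ gives $f_j^1\approx-1$ for all $j$, so $b_0^2=O(T)$. Therefore $c_0$ is a $(K+2)$-clock. This remains true under further terms of weight $O(\omega^4)$ that contribute at most $\omega^4/3$ to its field.

**Strengthening the clock.** Attach to $c_0$ a series of gears of length 18, each taking the preceding output as its input. Give them the scales

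$$\omega^4/32=2^{-8N-5},\quad2^{-8N-4},\quad\dots,\quad\tfrac12,\quad1.$$

The first contributes at most $9\omega^4/32<\omega^4/3$ at $c_0$. A gear of scale $\gamma$ tolerates $18\gamma$ at its output, and its successor contributes at most $9\cdot2\gamma$. So Lemma 3 applies to every gear. The last output $c$ tolerates 18 and is a $19^{8N+6}(K+2)$-clock.

The size is $O(N)$. The total mass is $O(1)$, because $\sum_jj^{-2}$, $N\omega$ and the sum of the scales are bounded. ∎

### A.4 Proof of Theorem 1

Write $\pi_k=(\alpha_k,\beta_k)$ for the policies at steps 1 and 2. Let $S_k$ be the set of step-2 pairs $(I,a)$ with $\beta_{k+1}(a\mid I)\ge T$. By the softmax formula, each such pair satisfies

$$\max_{a'}Q_k(a'\mid I)-Q_k(a\mid I)\le T\ln(1/T).$$

Suppose $S_l=S_k$. At every $I$, the policy $\beta_{l+1}$ puts probability at most $nT$ outside $S_k$, and action values differ by at most 2. By (1),

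$$J(\alpha_k,\beta_{l+1})\ge\max_\beta J(\alpha_k,\beta)-T\ln(1/T)-2nT.$$

Lemma 1 gives $J(\pi_{l+1})\ge J(\alpha_k,\beta_{l+1})-T\ln n$. Therefore

$$S_l=S_k\quad\Longrightarrow\quad J(\pi_{l+1})\ge J(\pi_k)-T\big(\ln(1/T)+3n\big).\tag{5}$$

Now fix $j<k$ and start at level $j$. From a level $i<k$, jump to $l+1$, where $l$ is the largest index below $k$ with $S_l=S_i$. Each jump uses a different set, so we reach $k$ in at most $2^n$ jumps. Summing (5) proves the theorem. ∎

### A.5 Proof of Theorem 2

Attach one more gear, of scale 1 and length $M$, to the clock of Lemma 4. It contributes at most 9 at $c$, so Lemmas 3 and 4 apply. Its nodes are all negative at infinitely many levels and all positive at infinitely many levels.

Compare a level of the first kind with one of the second, after rounding. In (3), the products $u_jv_{j-1}$ and $u_jv_j$ are unchanged. The terms containing $c$ total at most 8 in absolute value. The linear terms decrease by $2M$.

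The rest of $\Phi$ is bounded by the mass of the clock, which is $O(1)$ independently of $M$ and $N$. So $\Phi$ decreases by at least $2M-O(1)-O(M^2T^2)$, while $Z=O(M^2)$. Fix a large $M$, and then a small $T_0$. ∎

### A.6 Proof of Theorem 3

Let $m\ge2$, $\gamma=m^{-2}$ and $\nu=\gamma/4$. Throughout, $T$ is small in terms of $m$.

**The game.** Start with the clock $c$ of Lemma 4. Add a Bob node $z$ and the term $3cz$. Attach the terms (3) with $M=2m$, except that $v_0$ is now a separate Alice node with the additional term $3\gamma v_0$. We call this modified gear the *chain*.

For each cell $j\le m$, add an Alice label $\ell_j$ with three actions: *direct*, *detour* (the action $+1$) and *quit* (the action $-1$). Add Bob nodes $d_j$ at step 2 and $g_j$ at step 3. The cell's *main scenario* has mass 1, begins at $\ell_j$, and continues as follows.

- After *quit*, the reward is $-1+2\nu$.
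- After *direct*, Bob sees $d_j$, and his action is the reward.
- After *detour*, Bob sees $z$. If he plays $-1$, the reward is $-1$. Otherwise he sees $g_j$, and his action there is the reward.

Each cell also has four light scenarios. Here $*'$ is a blank label whose only action is *direct*.

| Labels | Mass | Reward |
|---|---|---|
| $(*',d_j)$ | $\nu$ | $-a$ |
| $(*,z,g_j)$ | $\nu$ | $a$ |
| $(v_{2j},z,g_j)$ | $2\nu$ | $-a$ |
| $(\ell_j,u_{2j-1})$ | $\nu$ | $a$ |

In the last scenario, *direct* and *quit* end the episode with reward 0. Bob always reaches $d_j$ after *direct*. He always reaches $g_j$ after seeing $z$ and the actions $(+1,+1)$. So each of these labels is a single decision point.

**The chain.** The light scenarios change the field at any chain node by at most $\nu<\gamma$. The calculations of Lemma 3 therefore still apply, with $v_0\approx1$ from level 1 on. The added field at $c$ is at most $3+9\gamma<18$ and the added weight is at most 11, so Lemma 4 applies too.

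By (4), each pair $(u_i,v_i)$ starts negative and turns positive permanently at a level $k_i$, where

$$2\le k_1<\dots<k_{2m}\le m\,2^{O(N)}.$$

Odd pairs wait for a positive clock and even pairs for a negative one. Hence

$$c^{k-1}\approx1\ \text{ for }k_{2j-1}\le k<k_{2j},\qquad c^{k_{2j}-1}\approx-1.\tag{6}$$

**The cells.** Let $p_j$ and $q_j$ now denote the probabilities of *direct* and *detour* at $\ell_j$ at the preceding level. By (2),

$$d_j\leftarrow\tanh\frac{p_j-\nu}{T(p_j+\nu)},\qquad g_j\leftarrow\tanh\frac{q_j-\nu v_{2j}}{T\big(q_j+\nu(2+v_{2j})\big)}.\tag{7}$$

In the second formula, the common positive factor $(1+z)/2$ has cancelled. The field at $z$ differs from $3c$ by at most $\sum_jq_j+\frac32m\nu$. Alice's action values at $\ell_j$, multiplied by $1+\nu$, are

$$\text{direct: }d_j,\qquad\text{detour: }\tfrac12(1+z)(1+g_j)-1+\nu u_{2j-1},\qquad\text{quit: }-1+2\nu.$$

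We claim that, with probability at least $1-T^2$, cell $j$ plays *direct* for $1\le k<k_{2j-1}$, *detour* for $k_{2j-1}\le k<k_{2j}$, and *quit* afterwards.

We use induction on $k$. The detour intervals are disjoint, so for $k\ge2$ the hypothesis gives $\sum_jq_j\le1+mT^2$. Thus $z^k$ is saturated with the sign of $c^{k-1}$. There are four cases, with values given after rounding.

1. **$k<k_{2j-1}$.** Here $p_j\ge1/3$, including at $k=1$, so $d_j\approx1$. Direct is worth 1. The detour is worth at most $1-\nu$, whatever $z$ and $g_j$ are.
2. **$k_{2j-1}\le k<k_{2j}$.** By (6), $z\approx1$. Since $v_{2j}^{k-1}\approx-1$, (7) gives $g_j\approx1$. The detour is worth $1+\nu$, and the other actions at most 1.
3. **$k=k_{2j}$.** By (6), $z\approx-1$. Since $p_j\le T^2$, we have $d_j\approx-1$. The three values are $-1$, $-1+\nu$ and $-1+2\nu$.
4. **$k>k_{2j}$.** Now $p_j,q_j\le T^2$ and $v_{2j}^{k-1}\approx1$. So $d_j\approx-1$ and $g_j\approx-1$, and the values are as in case 3.

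In each case the claimed action wins by at least $\nu-O(T^2)$. This proves the claim for small $T$.

**The return.** The main scenarios have total mass $m$. The chain has mass $O(\gamma m^2)$ and the light scenarios have mass $5m\nu$. So everything other than the main scenarios has mass $O(1)$, independently of $m$ and $N$. It follows that

$$J(\pi_1)\ge1-O(1/m+T^2),\qquad J(\pi_k)\le-1+O(1/m+T^2)\quad\text{for }k\ge k_{2m}.$$

Take $m$ of order $1/\epsilon$ with a large enough constant, and then take $T_\epsilon$ small. ∎

### A.7 Proof of Theorem 4

**The game.** Take one motor with $\tau=T$ and distinguished node $x$. Add a Bob node $b$, and nodes $\xi_1,\xi_2,\xi_3$ at steps 1, 2 and 3. Step 3 belongs to a third agent. With $\kappa=\eta r/(28K)$ and a parameter $\lambda\in[-7,7]$, add the terms

$$\frac{\eta T}2(x-t_*)\,b+\kappa\big(\xi_1\xi_2+\xi_2\xi_3+\xi_1\xi_3+7KT\xi_1b+\lambda T\xi_3\big).$$

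The size and total mass are $O(1)$, and every policy satisfies

$$\Phi=\kappa(\xi_1\xi_2+\xi_2\xi_3+\xi_1\xi_3)+O(T).\tag{8}$$

Lemma 2 applies. The first term contributes at least $\eta rT/2$ in absolute value to the field at $b$, and $\xi_1$ contributes at most $\eta rT/4$. Also $\operatorname{wt}(b)=O(T)$. So for every $\lambda$, we have $b^{k+1}\approx1$ if $k\equiv k_*\pmod K$, and $b^{k+1}\approx-1$ otherwise.

List the values of the $\xi$ nodes in update order: $(w_{3k-2},w_{3k-1},w_{3k})=(\xi_3^k,\xi_2^k,\xi_1^k)$. Then $w_{-1}=w_0=0$. For small $T$, each $\xi$ node has $P\le7\kappa$, so (2) becomes

$$w_{i+1}=\tanh\frac{w_i+w_{i-1}+Tf_i}{TP_i},\qquad0<P_i\le7,\tag{9}$$

where $f_{3k}=\lambda$, $f_{3k+1}=0$ and $f_{3k+2}=7Kb^{k+1}$. Each $w_i$ is continuous in $\lambda$. Since $7\operatorname{artanh}\frac12<4$,

$$|w_{i+1}|\le\tfrac12\quad\Longrightarrow\quad|w_i+w_{i-1}+Tf_i|\le4T.\tag{10}$$

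**The sequence leaves $[-\frac12,\frac12]$ within $O(1/T)$ updates.** Consider a block of indices $3Kl\le i<3K(l+1)$. Since $K$ is even, over this block

$$\sum_i(-1)^if_i=14K(-1)^{k_*}+O(T^2).$$

Suppose that the inequality in (10) holds throughout the block. The sum of $(-1)^i(w_i+w_{i-1})$ telescopes, and the errors in (10) total at most $12KT$. So $(-1)^iw_i$ changes by at least $KT$ across the block, in a direction independent of $l$. This can happen for only $O(1/T)$ consecutive blocks, uniformly in $\lambda$.

**Choosing $\lambda$.** We construct nested closed intervals $\Lambda_i$ with $w_i(\Lambda_i)=[-\frac12,\frac12]$. At $\lambda=\pm7$, (9) gives $\pm w_1\ge\tanh1>\frac12$. So $\Lambda_1$ exists by continuity.

Suppose that $\Lambda_i$ exists and that $|w_{i-1}|\le\frac14$ throughout it. At parameters where $w_i=\pm\frac12$, (9) gives $\pm w_{i+1}>\frac12$ for small $T$. By continuity, a subinterval $\Lambda_{i+1}$ exists.

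The escape bound forces this process to stop at some $i=O(1/T)$. So there is $\lambda\in\Lambda_i$ with $|w_{i-1}|>\frac14$ and $|w_j|\le\frac12$ for all $j\le i$. Fix this $\lambda$. By (10), $w_j=-w_{j-1}+O(T)$ for all $0\le j<i$. In particular, $i=\Omega(1/T)$.

**The return.** At level 1, all three $\xi$ values are $O(T)$, so $\Phi=O(T)$ by (8). At level $k=\lfloor(i-1)/3\rfloor$, they equal $(w,-w,w)+O(T)$ for some $w$ with $|w|\ge\frac14$. Then (8) gives $\Phi\le-\kappa/16+O(T)$. Since $Z=O(1)$, the return has fallen by a constant. ∎

### A.8 Proof of Proposition 1

Let

$$J_T(\pi)=J(\pi)+T\,\mathbb E_\pi\sum_t\operatorname{Ent}(\pi(\cdot\mid I_t)).$$

Equation (1) holds for $J_T$ with the soft action values, once $T\operatorname{Ent}(\sigma(\cdot\mid I))$ is added to the inner sum. The softmax maximizes this expression exactly. So every replacement in the sweep weakly increases $J_T$. Since $0\le J_T-J\le HT\ln A$, we get $J(\pi_k)\ge J(\pi_j)-HT\ln A$ for all $j\le k$. ∎
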